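# Trust-based user-interface design in polynomial time, with optimal approximation guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sensor selection model of user-interface design for LTI systems introduced by Vinod, Thorpe, Olaniyi, Summers, and Oishi. They state a decomposition theorem for the situation awareness constraint, and derive from it an exponential-time algorithm with a logarithmic suboptimality bound. We show that the theorem and the bound fail in general, and we replace both. Let $n$ be the state dimension, $d$ the largest relative degree of a sensor, and $t$ the size of an optimal interface. We give a polynomial-time algorithm that uses at most $\min\{dt,\sqrt{2nt}\}$ sensors, for every task and trust level. Unless P = NP, neither the factor $d$ nor the constant $\sqrt2$ can be lowered. More precisely, we find the exact approximation threshold under every fixed bound on $n/t$ greater than one. When the subspace identity used in the earlier proof holds, the same algorithm is within a factor $1+\ln d$ of optimal. We also give a decomposition that holds for every instance and is computable in polynomial time. It yields the factor $1+\ln d$ on all instances, in exponential time.

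**Keywords:** user-interface design, sensor selection, observability, submodularity, hardness of approximation

## 1 Introduction

*Situation awareness* is an operator's grasp of what a system is doing and what it will do next [2]. It depends on what the user-interface displays, and in a system as large as a power grid, few of the available measurements can be displayed. Vinod et al. [1] turn this choice into an optimization problem. They seek the fewest sensors from which the user can reconstruct the quantities that define a task, together with a number of state directions that grows as trust in the automation falls.

The main theorem of [1] states that situation awareness depends only on a *reduced set* of sensors, those that individually reveal something about the task. The resulting algorithm searches the subsets of this set, and is stated to be within a factor $1+\ln n$ of optimal. There are two difficulties. The search is exponential, and took about 27 hours in the largest example of [1]. The theorem is also false in general, because two sensors can jointly reveal a quantity that neither reveals alone. We know of no later correction, and of no polynomial-time guarantee for this problem at general trust levels.

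Greedy selection has logarithmic guarantees for submodular covering [3], and hence for rank conditions such as controllability [4, 5]. Objectives that concern a particular target behave differently. Jadbabaie et al. [6] refuted a supermodularity claim for minimal reachability and proved that problem hard to approximate. Sensor selection for Kalman filtering is also hard to approximate [7]. These results do not determine the approximability of interface design, in which the target is itself spanned by available sensors.

Our approach draws on several earlier ideas. Balancing a greedy phase against a completion phase gives a square-root guarantee for labeled paths in graphs [8]. Merging elements into blocks to shorten an exponential search appears in [9]. Our lower bounds build on the encoding of Label Cover by linear equations [10], the repetition of a linear system inside a dynamical system [6], and deterministic matroid truncation [11].

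*The main contributions of this paper are: 1) a polynomial-time design algorithm for all trust levels, with matching NP-hardness results in terms of $d$ and of $n/t$ (Theorems 2 and 4), and 2) a corrected decomposition theorem, with a sharper logarithmic guarantee for exponential-time search (Theorems 1 and 3).* We also show that, under the Exponential Time Hypothesis (ETH), no algorithm has both the running time and the guarantee stated in [1] (Theorem 5).

Section 2 states the problem and gives a counterexample. Section 3 develops the decomposition and the algorithms, and Section 4 proves the lower bounds. Section 5 treats power grids, and Section 6 concludes. Supporting proofs are in the appendices.

## 2 Preliminaries and problem statement

We write $\langle X\rangle$ for the span of $X$, $z_+=\max\{z,0\}$, and $H(d)=\sum_{i=1}^d 1/i\le 1+\ln d$. Statements about running time presume rational data.

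Consider the system $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, and a set $\mathscr S\subset\mathbb R^n$ of $N$ sensors. Sensor $s$ displays $s^\top x$. Its relative degree $\gamma(s)$ is the least $j\ge1$ with $s^\top A^{j-1}B\neq0$, and is finite, as in [1]. Let $d=\max_s\gamma(s)$.

**Definition 1 (User information index [1]).** For $s\in\mathscr S$ and $S\subseteq\mathscr S$, let
$$V_s=\langle s,A^\top s,\dots,(A^\top)^{\gamma(s)-1}s\rangle,\qquad V_S=\sum_{s\in S}V_s,\qquad \Gamma(S)=\dim V_S .$$

We have $\dim V_s=\gamma(s)$, and $\Gamma$ is monotone and submodular. A *task* is a nonempty set $\mathcal T\subseteq\mathscr S$, and we put $W=V_{\mathcal T}$. A set $S$ is *situation aware* if $W\subseteq V_S$. For an integer trust parameter $1\le k\le\Gamma(\mathscr S)$, with large values meaning low trust, the design problem of [1] is
$$\text{minimize } |S|\quad\text{subject to}\quad \Gamma(S)=\Gamma(S\cup\mathcal T),\quad \Gamma(S)\ge k. \tag{1}$$
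Throughout, $t\ge1$ is the optimal value of (1), and $\kappa=\max\{k,\Gamma(\mathcal T)\}$.

**Definition 2 (Determining set).** A set $R\subseteq\mathscr S$ is *determining* if, for every $S$, the set $S$ is situation aware exactly when $S\cap R$ is.

Theorem 1 of [1] asserts that $\mathscr S_{\rm red}=\{s:V_s\cap W\neq\{0\}\}$ is determining. Its proof applies inclusion–exclusion to the dimensions of three subspaces $V_P,V_Q,W$. That formula holds for all $P,Q\subseteq \mathscr S$ exactly when
$$V_S\cap W=\sum_{s\in S}(V_s\cap W)\qquad\text{for all }S\subseteq\mathscr S. \tag{2}$$
We call an instance *distributive* if (2) holds. In that case $\mathscr S_{\rm red}$ is indeed determining.

*Illustrative example.* Take two chains of $d\ge2$ integrators, so that $n=2d$:
$$\dot\xi_i=\xi_{i+1},\quad \dot\zeta_i=\zeta_{i+1}\quad(i<d),\qquad \dot\xi_d=u_1,\quad\dot\zeta_d=u_2 .$$
Put $z_i=\xi_i+\zeta_i$. The $d$ task sensors display $z_d$ and $z_i+z_d$ for $i<d$, and each has relative degree one. Two further sensors display $\xi_1$ and $\zeta_1$. Neither of their subspaces meets $W$ nontrivially, so $\mathscr S_{\rm red}=\mathcal T$. Yet these two sensors together reveal the whole state, so $\mathscr S_{\rm red}$ is not determining and $t\le 2$. Algorithms 2 and 3 of [1] return supersets of $\mathcal T$. They are therefore suboptimal by a factor of at least $n/4$, whereas the stated factors are $1$ and at most $1+\ln n$. ∎

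**Problem 1.** Compute a determining set efficiently, without assuming (2).

**Problem 2.** Find the best guarantee for (1) that is attainable in polynomial time.

## 3 User-interface design as sensor selection

### 3.1 Situation awareness via a core set of sensors

**Definition 3 (Core).** A sensor $s$ is *removable* if some $M\in\mathbb R^{n\times n}$ satisfies
$$Mw=w\ \ (w\in W),\qquad MV_s=\{0\},\qquad MV_{s'}\subseteq V_{s'}\ \ (s'\in\mathscr S). \tag{3}$$
The *core* $\mathscr S_{\rm core}$ consists of the sensors that are not removable.

Call $s$ *essential* if some situation aware set ceases to be so when $s$ is deleted. Inessential sensors can be deleted one at a time, so a set is determining exactly when it contains all essential sensors.

**Theorem 1 (Decomposition of the situation awareness constraint).** *The core is computable in polynomial time, and has the following properties.*

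a) *For every $S$, $V_S\cap W=V_{S\cap\mathscr S_{\rm core}}\cap W$. In particular, the core is determining.*

b) *$\mathscr S_{\rm red}\subseteq\mathscr S_{\rm core}$. Equality holds if every $V_s$ is spanned by a subset of one common basis of $\mathbb R^n$.*

c) *If $d=1$, the core is the smallest determining set.*

*Proof.* For each $s$, (3) is a system of linear equations in the entries of $M$, which gives the running time.

a) Let $M$ satisfy (3) for $s$. If $w\in V_S\cap W$, then $w=Mw\in MV_S\subseteq V_{S\setminus\{s\}}$. Delete the removable sensors of $S$ one at a time.

b) No matrix both fixes and annihilates a nonzero vector of $V_s\cap W$, which gives the inclusion. Given a common basis, the coordinate projection onto $W$ satisfies (3) for every $s\notin\mathscr S_{\rm red}$.

c) Consider the matroid of the vectors in $\mathscr S$. The spans of its connected components form a direct sum. Projecting onto the components that meet $\mathcal T$, along the others, shows that every sensor in another component is removable. If $s$ shares a component with some $\tau\in\mathcal T$, then a cocircuit contains both [12, Ch. 4]. The complement of this cocircuit does not span $\tau$, but spans $V_{\mathscr S}$ once $s$ is added. Hence every sensor in the core is essential. ∎

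For general $d$, the core cannot be replaced by the smallest determining set in polynomial time, unless P = NP.

**Proposition 1 (Complexity of the reduced set).** *It is coNP-complete to decide whether $\mathscr S_{\rm red}$ is determining, and NP-hard to compute the smallest determining set.*

The proof is in Appendix A.

### 3.2 Design in polynomial time, for every trust level

We measure both constraints of (1) by the *deficit*
$$D(S)=\max\{\Gamma(S\cup\mathcal T),k\}-\Gamma(S).$$
It is a nonnegative integer, and it vanishes exactly when $S$ is feasible.

**Lemma 1 (Properties of the deficit).** *Let $S\subseteq\mathscr S$.*

a) *If $D(S)>0$, then adding some sensor to $S$ lowers the deficit.*

b) *For every feasible $O$, $\;D(S)\le\sum_{s\in O\setminus S}\big[\Gamma(S\cup\{s\})-\Gamma(S)\big]$.*

*Proof.* a) If $W\not\subseteq V_S$, some task sensor raises $\Gamma(S)$ and leaves $\Gamma(S\cup\mathcal T)$ unchanged. Otherwise $\Gamma(S)<k\le\Gamma(\mathscr S)$, and any sensor that raises $\Gamma(S)$ lowers the deficit.

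b) The space $V_{S\cup O}$ contains $V_S+W$ and has dimension at least $k$. Thus $D(S)\le\Gamma(S\cup O)-\Gamma(S)$, and submodularity gives the claim. ∎

Let $\mathrm{Complete}(S)$ be obtained from $S$ by repeatedly adding a sensor that minimizes the deficit, until the deficit is zero. By Lemma 1a, this adds at most $D(S)$ sensors.

> **Algorithm 1: Greedy prefix and completion**
>
> 1. Set $G_0=\emptyset$. While $\Gamma(G_j)<\Gamma(\mathscr S)$, form $G_{j+1}$ by adding to $G_j$ a sensor that maximizes $\Gamma(G_{j+1})$.
> 2. Choose $j^*$ to minimize $j+D(G_j)$.
> 3. Return the smaller of $\mathrm{Complete}(G_{j^*})$ and $\mathrm{Complete}(\emptyset)$.

Step 1 ignores the task. Its purpose is to exhaust the highly informative sensors. Once every remaining sensor adds little, Lemma 1b forces the deficit to be small. To quantify this, define
$$\Phi(\rho)=\sum_{i\ge0}(\rho-i)_+\quad(\rho\ge0),\qquad \Psi=\Phi^{-1}.$$
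The function $\Phi$ is the piecewise linear interpolation of the values $\rho(\rho+1)/2$ at the integers. Since $\Phi(\rho)\ge\rho^2/2$, we have $\Psi(z)\le\sqrt{2z}$.

We use the following form of the classical greedy estimate [3], proved in Appendix B.

**Lemma 2 (Greedy estimate).** *Let $p\ge1$ and $r_0>\dots>r_{J-1}>0\ge r_J$ be integers. If $r_0\le pd$ and $r_j-r_{j+1}\ge r_j/p$ for all $j<J$, then $J\le pH(d)$.*

**Theorem 2 (Suboptimality bound for Algorithm 1).** *Algorithm 1 makes $O(N^2)$ evaluations of $\Gamma$ and returns a feasible set $\hat S$ with*
$$\frac{|\hat S|}{t}\le\min\left\{d,\ \ \Psi\!\left(\frac{\Gamma(\mathscr S)}t\right),\ \ H(d)+\Psi\!\left(\frac{\Gamma(\mathscr S)-\kappa}t\right)\right\}. \tag{4}$$
*In particular, $|\hat S|\le\min\{dt,\sqrt{2nt}\}$. If the instance is distributive, then also $|\hat S|\le H(d)\,t$.*

*Proof.* There are three greedy runs. Each has at most $N$ steps, with $O(N)$ evaluations per step.

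Let $a=\min_j\,[\,j+D(G_j)\,]$, so that $|\hat S|\le a$. The last set built in Step 1 has deficit zero, so $a$ is at most its index. Let $\delta_j=\Gamma(G_{j+1})-\Gamma(G_j)\le d$. Lemma 1b, applied with an optimal $O$, gives
$$a-j\le D(G_j)\le t\,\delta_j \tag{5}$$
whenever $\delta_j$ is defined. Taking $j=0$ gives $a\le\kappa\le td$.

Since $\delta_j$ is an integer, (5) gives $\delta_j\ge\lceil(a-j)/t\rceil$. Hence, for every $J\le a$,
$$\Gamma(\mathscr S)-\Gamma(G_J)\ \ge\ \sum_{j=J}^{a-1}\delta_j\ \ge\ \sum_{i=1}^{a-J}\left\lceil \frac it\right\rceil\ =\ t\,\Phi\!\left(\frac{a-J}t\right).$$
It follows that
$$a\le J+t\,\Psi\!\left(\frac{\Gamma(\mathscr S)-\Gamma(G_J)}t\right), \tag{6}$$
which is also trivially true when $J>a$. Taking $J=0$ gives the second bound in (4).

For the third bound, let $J$ be the first index with $\Gamma(G_J)\ge\kappa$, and put $r_j=\kappa-\Gamma(G_j)$. For $j<J$ we have $r_j\le D(G_j)\le t(r_j-r_{j+1})$, and $r_0\le td$. Lemma 2 gives $J\le tH(d)$. Substitute this into (6).

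Finally, assume (2). The identity $\dim(V_S\cap W)=\Gamma(S)+\Gamma(\mathcal T)-\Gamma(S\cup\mathcal T)$ gives
$$\kappa-D(S)=\dim\sum_{s\in S}(V_s\cap W)+\min\{\Gamma(S\cup\mathcal T),\kappa\}-\Gamma(\mathcal T).$$
The right side is monotone and submodular in $S$, and equals $\kappa$ on supersets of an optimal $O$. Hence some sensor of $O$ lowers $D(S)$ by at least $D(S)/t$. Since $D(\emptyset)=\kappa\le td$, Lemma 2 gives $|\mathrm{Complete}(\emptyset)|\le tH(d)$. ∎

Thus, on the instances where the identity used in [1] holds, a logarithmic guarantee needs no exponential search, and $\ln n$ improves to $\ln d$. The third bound in (4) improves as trust falls. At $k=\Gamma(\mathscr S)$ it becomes the bound $H(d)$ of [3]. When $d=1$ the algorithm is exact, and it also solves the illustrative example exactly.

### 3.3 A logarithmic guarantee for every instance

> **Algorithm 2: Block search**, given a determining set $R$ and an integer $b\ge1$
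>
> 1. Split $R$ into $\lceil |R|/b\rceil$ blocks of size at most $b$.
> 2. For each situation aware union $P$ of blocks, compute $\mathrm{Complete}(P)$.
> 3. Return the smallest set found.

**Theorem 3 (Suboptimality bound for Algorithm 2).** *Algorithm 2 makes $O(2^{\lceil|R|/b\rceil}N^2)$ evaluations of $\Gamma$ and returns a feasible set of size at most $\max\{b,H(d)\}\,t$.*

*Proof.* The count of evaluations is immediate. Let $O$ be optimal, and let $P$ be the union of the blocks that meet $O$. Then $|P|\le b\,|O\cap R|$, and $P$ is situation aware because it contains $O\cap R$. The set $P\cup(O\setminus R)$ is feasible.

Put $p=|O\setminus R|$. If $p=0$, then $P$ is feasible. Otherwise, on supersets $S$ of $P$ we have $D(S)=(k-\Gamma(S))_+$. By Lemma 1b, $D(P)\le pd$, and each step of the completion lowers $D(S)$ by at least $D(S)/p$. Lemma 2 now gives
$$|\mathrm{Complete}(P)|\le b\,|O\cap R|+H(d)\,|O\setminus R|\le \max\{b,H(d)\}\,t.\qquad∎$$

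The choice $R=\mathscr S_{\rm core}$ is always valid, and $b=\lfloor H(d)\rfloor$ then gives the ratio $H(d)$. Whenever the conclusion of [1, Theorem 1] holds, we may instead take $R=\mathscr S_{\rm red}$. In that case $b=\lfloor1+\ln\Gamma(\mathscr S)\rfloor$ attains the a priori ratio $1+\ln\Gamma(\mathscr S)$ of [1], with the exponent $|\mathscr S_{\rm red}|$ of the running time divided by $b$.

| Instances | Method | Ratio | Evaluations of $\Gamma$ |
|---|---|---|---|
| All | Algorithm 1 | $\min\{d,\Psi(n/t)\}$ | $O(N^2)$ |
| Distributive | Algorithm 1 | $H(d)$ | $O(N^2)$ |
| All | Algorithm 2 | $\max\{b,H(d)\}$ | $O(2^{\lceil\lvert\mathscr S_{\rm core}\rvert/b\rceil}N^2)$ |

*Table 1: Guarantees for (1), valid at every trust level.*

## 4 Optimality of the guarantees

### 4.1 From Label Cover to interface design

A Label Cover instance is a bipartite multigraph without isolated vertices, with finite label sets for its two sides. Each edge $e=(u,u')$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $u'$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

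**Lemma 3 (Moshkovitz and Raz [13]).** *There is a constant $c\ge1$ with the following property. A 3SAT formula of size $\nu$ and a number $\delta\in[\nu^{-1/c},1/2]$ can be transformed into a Label Cover instance with at most $\nu^{1+o(1)}\delta^{-c}$ edges and $2^{\delta^{-c}}$ labels, in time polynomial in these two bounds. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

Repeating every edge $q$ times preserves the value and makes all degrees multiples of $q$.

**Lemma 4 (Spanning gap).** *Let $q\ge2$, and consider a Label Cover instance with $m$ edges and all degrees divisible by $q$. In polynomial time one can construct a set $\mathcal X$ of nonzero rational vectors with the following properties. Here $E$ is the subspace of the first $m$ coordinates, and $\mathbf 1$ is its all-ones vector. Each member of $\mathcal X$ is nonzero in at most one of these coordinates.*

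a) *If the value is $1$, some $(1+2/q)m$ members of $\mathcal X$ sum to $\mathbf 1$ and span a space containing $E$.*

b) *If the value is below $q^{-7}$, and $X\subseteq\mathcal X$ has $|X|\le qm$, then the vectors of $\langle X\rangle\cap E$ are together supported on fewer than $m/q$ coordinates.*

The proof is in Appendix C. The next lemma, proved in Appendix D, turns such vectors into sensors.

**Lemma 5 (Realization).** *Let $\mathcal X$ be a nonempty finite set of nonzero rational vectors, and let $E\ne\{0\}$ be a subspace of the same space with a given rational basis. Let $n_1\ge\dots\ge n_d\ge1$ be integers with $d\ge2$ and $n_1\ge2$. In time polynomial in these data and in $n=\sum_in_i$, one can construct a system of dimension $n$ and a set of sensors. There is one sensor of relative degree $d$ for each member of $\mathcal X$. The remaining sensors have relative degree one and form the task. Moreover:*

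a) *The least number of task sensors that make the sensors of $X\subseteq\mathcal X$ situation aware is*
$$\sum_{i=1}^d\min\{e_X,(n_i-r_X)_+\},\qquad r_X=\dim\langle X\rangle,\quad e_X=\dim E-\dim(E\cap\langle X\rangle). \tag{7}$$

b) *If all $n_i$ are equal, the system consists of decoupled chains of $d$ integrators.*

c) *If $n_d\ge2$ and $E$ is a line that contains no member of $\mathcal X$, then $\mathscr S_{\rm red}=\mathcal T$ and $|\mathcal T|=\Gamma(\mathcal T)=d$.*

### 4.2 The approximation threshold

**Theorem 4 (Optimality of Algorithm 1).** *Assume P ≠ NP, and fix $\varepsilon>0$. Each of the following holds even when $k=1$.*

a) *Fix $\rho>1$. On instances with $n\le\Phi(\rho)\,t$, where Algorithm 1 has ratio $\rho$, no polynomial-time algorithm has ratio $\rho-\varepsilon$. This remains true under the further restriction $d\le\lceil\rho\rceil$.*

b) *Fix $d\ge2$. No polynomial-time algorithm has ratio $d-\varepsilon$ on instances with largest relative degree $d$, even for systems of decoupled integrator chains.*

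c) *No polynomial-time algorithm always finds a feasible set of size at most $(\sqrt2-\varepsilon)\sqrt{nt}$.*

*Proof.* a) After decreasing $\rho$ and $\varepsilon$ slightly, we may assume that $\rho$ is rational. Put $d=\lceil\rho\rceil$. Let $q\ge\rho$ be a large constant that is a multiple of the denominator of $\rho$. Apply Lemma 3 with $\delta=q^{-8}$, repeat every edge $q$ times, and apply Lemma 4. Then apply Lemma 5 with
$$n_i=(\rho-i+1)\,m,\qquad i=1,\dots,d.$$
These are positive integers, and $n=\Phi(\rho)m$. Since $k=1$, the optimum $t$ is the minimum over $X$ of $|X|$ plus the sum (7).

The term $i=1$ of (7) gives
$$|X|+\min\{e_X,n_1-r_X\}\ge\min\{r_X+e_X,n_1\}\ge m.$$
Thus $t\ge m$, and every constructed instance satisfies $n\le\Phi(\rho)t$.

If the formula is satisfiable, Lemma 4a supplies a set $X$ with $e_X=0$, so
$$t\le(1+2/q)\,m. \tag{8}$$

Suppose that it is unsatisfiable, and consider $X$ with $|X|\le\rho m$. Lemma 4b gives $e_X\ge m-m/q$. Hence the $i$th term of (7) is at least
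$$\min\{m,(n_i-r_X)_+\}-\frac mq=(n_i-r_X)_+-(n_i-m-r_X)_+-\frac mq .$$
These expressions telescope, because $n_{i+1}=n_i-m$ and $n_d\le m$. Their sum is $\rho m-r_X-dm/q$. Since $|X|\ge r_X$, and sets with $|X|>\rho m$ cost more than $\rho m$, we obtain
$$t\ge(\rho-d/q)\,m. \tag{9}$$
For large $q$, the ratio of the bounds in (9) and (8) exceeds $\rho-\varepsilon$. An algorithm with ratio $\rho-\varepsilon$ would therefore decide 3SAT.

b) Take $\rho=d$, and raise every $n_i$ to $dm$. This preserves (8), and cannot decrease (7), so it preserves (9). Apply Lemma 5b.

c) Choose an integer $\rho\ge2$ with $(\sqrt2-\varepsilon)\sqrt{\rho(\rho+1)/2}<\rho$. For large $q$ and a satisfiable formula, (8) makes $(\sqrt2-\varepsilon)\sqrt{nt}$ smaller than the bound in (9). ∎

### 4.3 Time exponential in the reduced set does not suffice

Propositions 4 and 5 of [1] state the ratio $1+\ln\Gamma(\mathscr S)$, or better, at cost $O(2^{|\mathscr S_{\rm red}|}N^2)$. This combination cannot be recovered by a different algorithm. We use ETH in the form that 3SAT formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [14].

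**Theorem 5 (Lower bound in terms of the reduced set).** *Assume ETH. There is a constant $\beta>0$ such that no algorithm running in time $2^{O(|\mathscr S_{\rm red}|)}$ times a polynomial in the input length has ratio $n^\beta$ for all large $n$. This holds both for instances with $k=1$ and for instances with $\Gamma(\mathcal T)<k<\Gamma(\mathscr S)$.*

The proof is in Appendix E.

## 5 Application: Interfaces for power grids

Consider linearized swing dynamics with homogeneous generators, the type of model used in [1]:
$$\dot\theta=\omega,\qquad\dot\omega=-L\theta-\mu\,\omega+Ju .$$
Here $L$ is the Laplacian of a connected graph with positive weights, and $\mu$ is a scalar. The columns of $J$ are nonzero multiples of the unit vectors of the actuated generators. The sensors are the phases $\theta_i$. Let $h_i$ be the graph distance from generator $i$ to the nearest actuated generator, and let $h=\max_ih_i$.

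**Corollary 1 (Swing dynamics).** *For every task and trust level, an interface of size at most $(h+1)t$ can be found in polynomial time. When $k=\Gamma(\mathscr S)$, the factor improves to $H(h+1)$.*

*Proof.* Direct multiplication gives $A^2+\mu A=-\mathrm{diag}(L,L)$. The polynomials $(z^2+\mu z)^j$ and $z(z^2+\mu z)^j$ have degrees $2j$ and $2j+1$. Evaluated at $A$, they send the row $(e_i^\top,0)$ to $\pm(e_i^\top L^j,0)$ and $\pm(0,e_i^\top L^j)$.

The row $e_i^\top L^jJ$ is first nonzero at $j=h_i$, since all shortest paths contribute with the same sign. Hence sensor $i$ has relative degree $2h_i+2$, and its subspace is $U_i\times U_i$ with $U_i=\langle e_i,Le_i,\dots,L^{h_i}e_i\rangle$.

The proof of Theorem 2 applies to any family of subspaces of dimension at most $d$. Apply it to the $U_i$, with $d=h+1$ and trust parameter $\lceil k/2\rceil$. ∎

If every generator is actuated, the interface is optimal. If every unactuated generator has an actuated neighbor in the reduced network, the ratio is at most $2$, and at most $3/2$ at the lowest trust level. For comparison, the suboptimality factors reported in [1] for the IEEE 118-bus model at moderate and no trust range from $3.49$ to $4.99$. We have not rerun those experiments or computed $h$ for their partially actuated configuration.

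## 6 Conclusion

We corrected the decomposition of the situation awareness constraint, and gave a design algorithm that needs $O(N^2)$ rank computations at any trust level. Its guarantees in terms of the relative degree and of $n/t$ are the best possible in polynomial time, unless P = NP. We have not determined the best ratio as a function of $n$ alone. Under ETH, our results place it between $n^\beta$ and $\sqrt{2n}$.

## Appendix

### A. Proof of Proposition 1

A situation aware $S$ for which $S\cap\mathscr S_{\rm red}$ is not situation aware certifies a negative answer, so the problem is in coNP.

Take a CNF formula with variables $1,\dots,p$ and clauses $1,\dots,l$, where $l\ge1$. Name the standard basis vectors $w,g,e_1,\dots,e_p,f_1,\dots,f_l,c_0,\dots,c_{l+1}$. Define $F=A^\top$ by
$$Fw=Fg=Fe_i=0,\qquad Ff_j=jf_j,\qquad Fc_i=c_{i+1}\ (i\le l),\qquad Fc_{l+1}=0 .$$
Let $B$ have columns $g$ and $c_{l+1}$.

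The sensors are $c_0$, $g$, $g+w$, and the following vectors of the form $s=c_1+y+\sum_{j\in I}f_j$:

- a sensor $\tau$, with $y=w$ and $I=\{1,\dots,l\}$;
- one sensor for each literal, where $I$ is the set of clauses containing the literal, $y=e_i$ for the positive literal of variable $i$, and $y=e_i+w$ for its negation.

The task is $\{c_0,\tau\}$.

We have $V_{c_0}=C:=\langle c_0,\dots,c_{l+1}\rangle$. Each $s$ of the displayed form has relative degree $l+1$. Interpolation at the eigenvalues $0,\dots,l$ gives $V_s+C=C+\langle y,\ f_j:j\in I\rangle$. Thus $W=C+\langle w,f_1,\dots,f_l\rangle$. For these sensors $0\ne Fs\in V_s\cap W$, while $g$ and $g+w$ have relative degree one and lie outside $W$. Hence $\mathscr S_{\rm red}=\mathscr S\setminus\{g,g+w\}$.

Every situation aware set contains $c_0$, since no other subspace involves that coordinate. A set containing $c_0$ and $\tau$ is situation aware. A set containing $c_0$ but not $\tau$ is situation aware exactly when both of the following hold:

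- its literals meet every clause;
- it contains two opposite literals, or it contains both $g$ and $g+w$.

So $g$ and $g+w$ are essential exactly when the formula is satisfiable. Both claims follow. ∎

### B. Proof of Lemma 2

Replace $r_J$ by $0$. We still have $r_j-r_{j+1}\ge\lceil r_j/p\rceil$ for every $j<J$. Therefore
$$\sum_{i=r_{j+1}+1}^{r_j}\frac1{\lceil i/p\rceil}\ge1 .$$
Summing over $j$ gives $J\le\sum_{i=1}^{pd}1/\lceil i/p\rceil=pH(d)$. ∎

### C. Proof of Lemma 4

For each vertex $u$, let $g_u=\deg(u)/q$, so that $\sum_ug_u=2m/q$. Form the list of vectors
$$\frac{(1,i,\dots,i^{g_u-1})}{\prod_{j\ne i}(i-j)}\in\mathbb Q^{g_u},\qquad i=1,\dots,\deg(u)+g_u,$$
where $j$ has the same range as $i$. Any $g_u$ entries of the list are independent, by the Vandermonde determinant. The whole list sums to zero, by Lagrange interpolation. Assign one entry $h_{u,e}$ to each edge $e$ at $u$, and call the other $g_u$ entries *spare*.

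The ambient space has one coordinate for each edge, followed by a block $\mathbb Q^{g_u}$ for each vertex–label pair $(u,a)$. The set $\mathcal X$ has two kinds of members.

- For each edge $e=(u,u')$ and left label $a$, the vector $v_{e,a}$ has $1$ in coordinate $e$, $h_{u,e}$ in block $(u,a)$, and $h_{u',e}$ in block $(u',\pi_e(a))$. It is zero elsewhere.
- For each block $(u,a)$ and each spare entry of $u$, there is a vector equal to that entry in the block and zero elsewhere.

*Proof of a).* Given a satisfying labeling, select its $m$ edge vectors and the $2m/q$ spare vectors of its blocks. Their sum is $\mathbf 1$. The spare vectors span those blocks, so the selection spans every edge coordinate.

*Proof of b).* Call a label $a$ *heavy* at $u$ if more than $g_u$ members of $X$ are nonzero in block $(u,a)$. Let $L_u$ be the number of heavy labels at $u$. Each member of $X$ meets at most two blocks, so $\sum_uL_ug_u\le2qm$. Equivalently,
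$$\sum_{e=(u,u')}(L_u+L_{u'})\le2q^2m. \tag{10}$$

Call $e=(u,u')$ *active* if $y_e\ne0$ for some $y\in\langle X\rangle\cap E$. Write such a $y$ as a combination of members of $X$, and let $\lambda_a$ be the coefficient of $v_{e,a}$. Since $\sum_a\lambda_a=y_e\neq0$, some right label $a'$ has
$$\lambda':=\sum_{a:\,\pi_e(a)=a'}\lambda_a\ne0.$$
Choose $a$ with $\pi_e(a)=a'$ and $\lambda_a\ne0$.

Block $(u,a)$ of $y$ is zero. It is also a combination of the list of $u$ in which $h_{u,e}$ has coefficient $\lambda_a\neq0$. Hence more than $g_u$ entries have nonzero coefficients. Different entries come from different members of $X$, so $a$ is heavy at $u$. The same argument, with the coefficient $\lambda'$, shows that $a'$ is heavy at $u'$.

Independently give each vertex a uniformly random heavy label, or an arbitrary label if it has none. An active edge is satisfied with probability at least $1/(L_uL_{u'})\ge4/(L_u+L_{u'})^2$. Suppose that $\alpha m$ edges are active, with $\alpha\ge1/q$. By (10) and convexity, the expected fraction of satisfied edges is at least
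$$\frac{4\alpha}{(2q^2/\alpha)^2}=\frac{\alpha^3}{q^4}\ge q^{-7}.$$
This contradicts the hypothesis on the value. ∎

### D. Proof of Lemma 5

*Truncation.* Let $\mathcal Y$ consist of $\mathcal X$ and the basis of $E$. We first construct a matrix $P$ with $n_1$ rows such that the submatrix $P_i$ of its first $n_i$ rows satisfies
$$\dim P_i\langle Y\rangle=\min\{n_i,\dim\langle Y\rangle\}\qquad\text{for all }Y\subseteq\mathcal Y. \tag{11}$$
This is a matroid truncation in the sense of [11]; we give a direct argument.

Scale the members of $\mathcal Y$ to integer vectors, and let the integer $\sigma$ bound their $\ell_1$ norms. Put $M=n_1!\,\sigma^{n_1}+1$, and let $P$ have entry $M^{ij}$ in position $(i,j)$. These entries have polynomial bit length.

Take $r\le n_1$ independent members of $\mathcal Y$, and regard each member $y$ as the polynomial $\sum_jy_jz^j$. Call these polynomials $f_1,\dots,f_r$, and let $\Delta(z)=\det\,(f_l(z^i))_{i,l=1}^r$. After invertible column operations, the $f_l$ have distinct degrees. By the rearrangement inequality, exactly one permutation then contributes to the top degree of the determinant. So $\Delta$ is a nonzero polynomial.

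The coefficients of $\Delta$ are integers of magnitude at most $r!\,\sigma^r<M$, so $\Delta(M)\ne0$. Thus the first $r$ rows of $P$ keep the chosen vectors independent, which proves (11).

*Dynamics.* Let $x=(x_1,\dots,x_d)$ with $x_i\in\mathbb R^{n_i}$, and set
$$\dot x_i=\begin{bmatrix}x_{i+1}\\0\end{bmatrix}\quad(i<d),\qquad\dot x_d=u .$$
This gives b).

The sensor of $v\in\mathcal X$ displays $(P_1v)^\top x_1$. Its successive derivatives are $(P_2v)^\top x_2,\dots,(P_dv)^\top x_d$ and $(P_dv)^\top u$. By (11), these sensors are distinct and $P_dv\ne0$. So each has relative degree $d$, and
$$V_X=\bigoplus_iP_i\langle X\rangle .$$

*Task.* Let $W=\bigoplus_iP_iE$, and take the union of bases of its summands. Add one fixed basis vector of the last summand to every basis vector of the other summands. The result is a basis of $W$ whose members all have a nonzero last block, and hence relative degree one. These are the task sensors.

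The least number of them needed to extend $V_X$ to a space containing $W$ is $\dim(V_X+W)-\dim V_X$. By (11), this equals
$$\sum_i\big[\min\{n_i,r_X+e_X\}-\min\{n_i,r_X\}\big],$$
which is (7). This proves a).

Under the hypotheses of c), each $P_iE$ is a line, and (11) shows that it does not contain $P_iv$ for any $v\in\mathcal X$. Hence $\dim W=d$, and the subspace of the sensor of $v$ meets $W$ only in zero. ∎

### E. Proof of Theorem 5

Let $\beta=1/(100c)$, with $c$ as in Lemma 3. Given a formula of large size $\nu$, take $q=\lceil\nu^\beta\rceil$ and $\delta=q^{-8}$. Apply Lemma 3, repeat the edges so that all degrees are divisible by $q$ and $m\ge\nu$, and apply Lemma 4. Then $m\le\nu^{1.1}$ and $|\mathcal X|\le2^{\nu^{0.1}}$. Put
$$p=\lceil\nu^{1/4}\rceil,\qquad g=\lceil2m/p\rceil\le3m/p<m,\qquad K=\lfloor qp/3\rfloor .$$
Let $\mathcal Z$ be the set of nonzero sums of at most $g$ members of $\mathcal X$. Since $g\le3\nu^{0.85}$, we have $|\mathcal Z|\le2^{O(\nu^{0.95})}$.

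If the formula is satisfiable, then $\mathbf 1$ is a sum of at most $2m\le pg$ members of $\mathcal X$, and so of at most $p$ members of $\mathcal Z$. If it is unsatisfiable, no $K$ members of $\mathcal Z$ span $\mathbf 1$, by Lemma 4b and $Kg\le qm$. In either case no member of $\mathcal Z$ is a multiple of $\mathbf 1$, because $g<m$.

Apply Lemma 5 to $\mathcal Z$ and the line $\langle\mathbf 1\rangle$, with $d=K$ and all $n_i=K+1$. Then $n=K(K+1)\le\nu^{0.53}$ and $|\mathscr S_{\rm red}|=\Gamma(\mathcal T)=K$. Any non-task sensor contributes $K$ further dimensions, so $\Gamma(\mathscr S)\ge2K>K+1$. Take $k=1$ or $k=K+1$.

In the satisfiable case, at most $p$ non-task sensors are situation aware. Their subspace strictly contains $W$, so they are feasible for both values of $k$. Thus $t\le p$.

In the unsatisfiable case, (7) equals $K$ for every set of at most $K$ non-task sensors. Thus $t\ge K$.

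For large $\nu$ we have $K/p\ge q/4>n^\beta$. An algorithm as in the theorem would therefore decide the formula in time $2^{O(\nu^{0.95})}$, contradicting ETH. ∎
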